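\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\gen}{\varepsilon_{gen}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{How Many Perturbations Does Randomized Smoothing Need\\ in Federated Adversarial Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Adversarial Learning (FAL) minimizes a non-smooth loss, which obstructs the usual stability analysis. For $m$ clients with $n$ samples each and $T$ rounds, Ding et al.\ bounded the generalization error of Randomized Smoothness Approximation (RSA) with $Q$ perturbations per step by $\mathcal O(T^{1/4}\log T/\sqrt Q+T/(mn))$. The first term does not decrease with more data. For the same algorithm, assumptions and step sizes, we prove the bound $\mathcal O(T^{1/4}/(mn))$ for every $Q\ge1$ and every attack strength. The exponent $1/4$ can further be replaced by one of order $d^{-1/2}$ in dimension $d$, at the cost of a logarithm. The resulting bound is tight up to an absolute constant as $m\to\infty$. We also remove the non-vanishing term from their bound for Surrogate Smoothness Approximation (SSA). On convex losses, the worst-case error of SSA in long runs is of order $n^{-1/2}$ up to logarithms, however many clients take part, whereas that of RSA is of order $1/(mn)$. Finally, we give a counterexample to the claim that slack aggregation improves these rates.
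\end{abstract}

\section{Introduction}
In Federated Adversarial Learning (FAL), clients run adversarial training \cite{madry} on their own data and a server combines the resulting models. \textit{Vanilla FAL (VFAL)} averages them, as in FedAvg \cite{mcmahan}. \textit{Slack FAL (SFAL)} \cite{slack} gives more weight to clients with small adversarial loss.

The adversarial loss is a maximum, so it is in general non-smooth even when the underlying loss is smooth. Ding et al.\ \cite{ding} studied three ways of handling this: \textit{Surrogate (SSA)}, \textit{Randomized (RSA)} and \textit{Over-Parameterized (OPSA) Smoothness Approximation}. They recommend RSA, which averages the gradients at $Q$ random perturbations of the model. Their Theorem~3 bounds its generalization error by
\begin{equation}\label{eq:old}
\mathcal O\left(\frac{T^{1/4}\log T}{\sqrt Q}+\frac{T^{3/4}\sqrt{\mathcal E_0}}{mn_{\min}}+\frac{T((\rho+1)D_{\max})^{1/3}}{mn_{\min}}\right).
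\end{equation}
Here $n_{\min}$ is the smallest local sample size, $\mathcal E_0$ is the initial excess risk, $\rho$ is the attack strength and $D_{\max}$ measures heterogeneity.

For fixed $T$, making \eqref{eq:old} of order $1/(mn_{\min})$ takes about $(mn_{\min})^2$ perturbations per step, each with its own attack. The practical recommendation in \cite{ding} is $Q\le5$, for which \eqref{eq:old} does not tend to zero. We therefore ask:
\textbf{How many perturbations does RSA need in order to generalize as well as training on a smooth loss?}

We show that one is enough. Our contributions are as follows.

(1) Our main result, Theorem~\ref{thm:rsa}, removes the first term of \eqref{eq:old} for every $Q\ge1$. It also lowers the growth in $T$ to the rate set by the negative curvature of the clean loss. Theorem~\ref{thm:tight} gives a matching lower bound. (2) For SSA, we prove a bound that vanishes with the sample size (Theorem~\ref{thm:ssa}) and a lower bound (Theorem~\ref{thm:ssalow}). The lower bound separates the actual errors of SSA and RSA on a single instance. (3) We show that the error of SFAL can exceed that of VFAL by a factor of order $\sqrt m$ (Theorem~\ref{thm:sfal}), which contradicts Theorem~6 of \cite{ding}.

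\section{Related Work}
Stability bounds for SGD on smooth losses go back to Hardt et al.\ \cite{hardt}, from whom we take the idea of tracking the first use of the replaced sample. Richards and Rabbat \cite{richards} showed that, for smooth losses, the most negative curvature governs the growth of such bounds. Federated versions appear in \cite{sun,lei}. For non-smooth convex losses, Bassily et al.\ \cite{bassily} obtained tight stability bounds from a recursion on squared distances, which we also use. Our SSA lower bound adapts the overfitting constructions of \cite{amir,vansover} to adversarial losses, local updates and decaying steps.

In adversarial training, Xing et al.\ \cite{xing} traced instability to non-smoothness and proposed noise injection. The bounds of Xiao et al.\ \cite{xiao22}, and their decentralized extension \cite{hosseini}, contain a term proportional to $\rho$ that does not vanish with $n$. Xiao et al.\ \cite{xiao24} remove it by changing the algorithm. Their Moreau envelope method has error $\mathcal O(T^q/n)$ for some $q<1$, provided each inner problem is solved to accuracy $\mathcal O(1/n)$. A recent paper on FAL \cite{icml} reports attack-dependent bounds for SGD, an attack-independent bound for a Moreau envelope method, and a zeroth-order extension. We know that paper only from its abstract and do not compare rates with it. Our attack-independent bound needs no proximal subproblem and uses one adversarial gradient per step.

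The smoothness of a randomly smoothed function follows from a classical estimate of the overlap of two balls \cite{duchi,lin}. We use that estimate to couple two runs. Couplings have been used for the stability of SGD with additive noise and smooth gradients \cite{farghly,zhu}. Sharing query points between nearby centers also underlies the ReSQue estimator \cite{carmon}, where it is part of the algorithm. Here it appears only in the analysis.

\section{Preliminaries}
\subsection{Federated Adversarial Learning (FAL)}
Client $i\in[m]$ holds a set $\cS_i$ of $n_i$ samples $z_{i,j}=(x_{i,j},y_{i,j})\sim P_i$. All samples are independent, and the $P_i$ are arbitrary. Write $N=mn_{\min}$. For $\theta\in\R^d$ and $z=(x,y)$, let
\begin{gather*}
\ell_\rho(\theta,z)=\max_{\|v\|_p\le\rho}\ell(\theta,(x+v,y)),\qquad
R_{\cS_i}(\theta)=\frac1{n_i}\sum_{j}\ell_\rho(\theta,z_{i,j}),\\
R(\theta)=\frac1m\sum_i\E_{z\sim P_i}\ell_\rho(\theta,z),\qquad R_\cS(\theta)=\frac1m\sum_iR_{\cS_i}(\theta).
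\end{gather*}
We take the risks to be finite and fix a measurable maximizer $v^*(\theta,z)$. The adversarial gradient is $g(\theta,z)=\nabla\ell(\theta,(x+v^*(\theta,z),y))$, where $\nabla$ acts on the first argument. We work under Assumption~1 of \cite{ding}.

\begin{Assumption}\label{ass}
The loss $\ell$ is $L$-Lipschitz in $\theta$. Its gradient $\nabla\ell$ is $\beta$-Lipschitz in $\theta$, and $L_z$-Lipschitz in $z$ with respect to $\|\cdot\|_p$.
\end{Assumption}

Let $\mu\in[0,\beta]$ be such that $\ell(\cdot,z)+\frac\mu2\|\cdot\|^2$ is convex for every $z$. This is no restriction, because $\mu=\beta$ always works. Taking maxima shows that $\ell_\rho$ is $L$-Lipschitz and that $\ell_\rho(\cdot,z)+\frac\mu2\|\cdot\|^2$ is convex, with subgradient $g(\theta,z)+\mu\theta$. In particular, $g=\nabla\ell_\rho$ wherever $\ell_\rho$ is differentiable.

\subsection{Stability and Generalization}
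The generalization error of an algorithm with output $\theta_T$ is $\gen=\E[R(\theta_T)-R_\cS(\theta_T)]$.

\begin{Definition}
Two datasets are neighboring if they differ in one sample of one client. An algorithm is $\epsilon$-stable if its outputs on any two neighboring datasets admit a coupling with $\E\|\theta_T-\theta_T'\|\le\epsilon$.
\end{Definition}

\begin{Lemma}\label{lem:gen}
An $\epsilon$-stable algorithm satisfies $|\gen|\le L\epsilon$.
\end{Lemma}

\noindent\textbf{Remark 1.} This standard fact allows any coupling. The two runs need not use the same random perturbations.

\section{Vanilla FAL Algorithm}
VFAL starts from a fixed $\theta_0$. In round $t=0,\dots,T-1$, each client takes $K$ steps of size $\eta_t$ from $\theta_t$. Each step uses a local sample drawn uniformly with replacement. The server then sets $\theta_{t+1}$ to the average of the $m$ local models.

Number the local steps consecutively by $r=1,\dots,KT$, and let $\eta_{(r)}$ be the size of step $r$. Define
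\[
\tau=K\sum_{t<T}\eta_t,\qquad \omega_r(\mu)=\eta_{(r)}\prod_{r<r'\le KT}(1+\mu\eta_{(r')}),\qquad \Gamma_T(\mu)=\sum_{r=1}^{KT}\omega_r(\mu).
\]
Then $\Gamma_T(0)=\tau$. For $\mu>0$ the sum telescopes:
\begin{equation}\label{eq:gamma}
\Gamma_T(\mu)=\frac{\prod_t(1+\mu\eta_t)^K-1}{\mu}\le\frac{e^{\mu\tau}-1}{\mu}.
\end{equation}
Table~\ref{tab} compares the rates. All proofs are in the appendix.

\begin{table}[t]
\centering\small
\begin{tabular}{c|c|c}
\toprule
Method & Ding et al.\ \cite{ding} & This paper\\\midrule
SSA & $\rho T\log T+T\log T/N$ & $\rho T\sqrt K/\max\{K,n_{\min}\}+T/N$\\
SSA, convex & --- & $\rho/\sqrt{n_{\min}}+\log T/N$\\
RSA & $T^{1/4}\log T/\sqrt Q+T/N$ & $\min\{T^{1/4},\,T^{\beta\gamma/(3L\sqrt d)}\log T\}/N$\\
RSA, convex & --- & $\log T/N$\\\bottomrule
\end{tabular}
\caption{Upper bounds for VFAL under the step sizes of \cite{ding}, up to constants, for $T\ge2$. Here $N=mn_{\min}$ and $\gamma$ is the smoothing radius.}\label{tab}
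\end{table}

\subsection{Surrogate Smoothness Approximation}
The local step of SSA is $\theta\leftarrow\theta-\eta_tg(\theta,z)$. Put $\xi=\min\{2\rho L_z,2L\}$.

\begin{Theorem}\label{thm:ssa}
Let $\eta_t\le1/\beta$, and let $\sigma\in\{1,2,\dots\}$ be geometric with mean $n_{\min}$. Under Assumption~\ref{ass}, SSA satisfies
\[
|\gen|\le\frac{2L^2\Gamma_T(\mu)}{N}+\sqrt2L\xi\;\E\Big(\sum_{\sigma<r\le KT}\omega_r(\mu)^2\Big)^{1/2}.
\]
If $\eta_t\le\frac{a}{K(t+1)}$ with $a\le1/\beta$, this is $\mathcal O\big(\frac TN+\frac{\rho T\sqrt K}{\max\{K,n_{\min}\}}\big)$. If also $\mu=0$, it is at most $\frac{2aL^2\log(eT)}{N}+\frac{5aL\xi}{\sqrt{n_{\min}}}$.
\end{Theorem}

\noindent\textbf{Remark 2.} For $\rho=0$ the bound is $2L^2\Gamma_T(\mu)/N$, our benchmark for smooth training. The cost of the attack vanishes as $n_{\min}\to\infty$, but it does not decrease with $m$. The next result shows that this cannot be avoided, and that the convex rate is tight up to logarithms when $L,L_z,\rho$ are constants.

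\begin{Theorem}\label{thm:ssalow}
Let $n_i=n\ge K$ for all $i$, put $\lambda=\log(10^4NKT)$, and suppose $KT\ge4n\lambda$. There is a dimension $d$ such that, for every $a>0$, SSA with $\eta_t=\frac a{K(t+1)}$ has
\[
\gen\ge\frac{a}{9\sqrt{n\lambda}}
\]
on some instance with $P_1=\dots=P_m$, $p=\rho=2$, $L=5$, $L_z=3$ and $\ell$ affine in $\theta$.
\end{Theorem}

\subsection{Randomized Smoothness Approximation}
Fix $\gamma>0$. With $u_1,\dots,u_Q$ independent and uniform on the unit ball, the local step of RSA is
\[
\theta\leftarrow\theta-\frac{\eta_t}Q\sum_{l=1}^Qg(\theta+\gamma u_l,z).
\]
It is a stochastic gradient step on $\ell_\gamma(\theta,z)=\E_u\ell_\rho(\theta+\gamma u,z)$. The error $\gen$ is still measured with $\ell_\rho$. Let $v_d$ be the volume of the unit ball in $\R^d$, with $v_0=1$, and set
\[
\Lambda=\frac{2Lv_{d-1}}{\gamma v_d},\qquad\bar\mu=\min\{\mu,\Lambda\}.
\]
Log-convexity of the gamma function gives $\sqrt{2d/\pi}\,L/\gamma\le\Lambda\le\sqrt d\,L/\gamma$. The smoothness constant $cL\sqrt d/\gamma$ of \cite{ding} is derived there as an upper bound on $\Lambda$. The step sizes in \eqref{eq:old} therefore satisfy the condition below with $\kappa=1/4$.

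\begin{Theorem}[Main result]\label{thm:rsa}
Let $\kappa>0$ and $\eta_t\le\frac{\kappa}{K\Lambda(t+1)}$. Under Assumption~\ref{ass}, for every $Q\ge1$ and $\rho\ge0$, RSA satisfies
\begin{equation}\label{eq:main}
|\gen|\le C_\kappa\frac{L^2\,\Gamma_T(\bar\mu)}{mn_{\min}},\qquad C_\kappa=\min\big\{(3+4\kappa e^\kappa)e^{4\kappa^2},\ 2+m\kappa\big\}.
\end{equation}
For $\kappa=1/4$ we have $C_\kappa\le6$ and
\begin{equation}\label{eq:cor}
|\gen|\le\frac{2L\gamma}{\sqrt d\,mn_{\min}}\cdot\frac{(eT)^q-1}{q},\qquad q=\frac{\bar\mu}{4\Lambda}\le\min\Big\{\frac14,\frac{\mu\gamma}{3L\sqrt d}\Big\},
\end{equation}
where $((eT)^q-1)/q$ means $\log(eT)$ if $q=0$.

If training replaces $v^*$ by an arbitrary measurable attack, such as finitely many steps of projected gradient ascent, then $|\gen|\le2L^2(eT)^\kappa/(\Lambda mn_{\min})$.
\end{Theorem}

\noindent\textbf{Remark 3.} For $\kappa=1/4$, RSA with a single perturbation is within a factor $3$ of the smooth benchmark. The bound \eqref{eq:cor} is always $\mathcal O(T^{1/4}/N)$. Even for non-convex losses, it is at most $4L\gamma\log(eT)/(\sqrt dN)$ as long as $\log(eT)\le3L\sqrt d/(\beta\gamma)$. The absence of $\mathcal E_0$ and $D_{\max}$ comes simply from bounding gradients by $L$. The substantive gains are the removal of the term in $Q$ and the exponent $q$.

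\medskip\noindent\textbf{Remark 4.} The proof couples two runs at distance $\delta$ so that they query the same point except with probability $\Lambda\delta/(2L)$. The second moment of their gradient difference is then linear in $\delta$. As a result, Monte Carlo noise adds only $\mathcal O(\eta_t^2)$ to the expected distance per step, and adds nothing before the replaced sample is first drawn. That draw has occurred by round $t$ with probability at most $K(t+1)/n_{\min}$, and one factor $\eta_t$ cancels $K(t+1)$. A martingale argument across clients supplies the factor $1/m$.

\begin{Theorem}\label{thm:tight}
Fix $d,L,\gamma,\rho,K,T,Q$, sample sizes $n_i=n$, and step sizes as in Theorem~\ref{thm:rsa} with $\kappa=1/4$.

\noindent 1. There is an instance with $\mu=0$ on which RSA has $\gen=L^2\Gamma_T(0)/N$ for every $m$.

\noindent 2. For $0<\mu\le L/(8\gamma)$, there is an instance with $\beta=\mu$ on which RSA has $\liminf_{m\to\infty}N\gen\ge L^2\Gamma_T(\mu)/4$.
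\end{Theorem}

\noindent\textbf{Remark 5.} On the instance of Theorem~\ref{thm:ssalow}, with the same step sizes and $a\le1/(4\Lambda)$, RSA has error at most $150a\log(eT)/N$. The error of SSA is larger by a factor $\Omega(m\sqrt n/\lambda^{3/2})$. This is a worst-case separation, in a dimension exponential in $N$. OPSA runs the SSA update on a shallow network, so Theorem~\ref{thm:ssa} covers it. We do not claim to improve the OPSA bound of \cite{ding}, which treats $\ell_\rho$ as smooth.

\section{Slack FAL Algorithm}
Fix $\alpha\in(0,1)$ and consider SFAL with half of the clients upweighted. In round $t$ the server ranks the clients by $R_{\cS_i}(\theta_t)$, breaking ties by index. The lower half receives weight $(1+\alpha)/m$ and the upper half $(1-\alpha)/m$.

\begin{Theorem}\label{thm:sfal}
Let $4\mid m$, $n_i=n$, $K=1$, $T=2$, $\rho=0$ and $\eta_0,\eta_1,\gamma\in(0,1]$. There is a bounded loss satisfying Assumption~\ref{ass} with absolute constants, and there are distributions $P_i$, such that with either SSA or RSA,
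\[
\gen(\mathrm{VFAL})=\frac{\eta_0+\eta_1}{N},\qquad \gen(\mathrm{SFAL})\ge\frac{\eta_1(\alpha\sqrt{m/3}-5)}{N}.
\]
\end{Theorem}

\noindent\textbf{Remark 6.} Theorem~6 of \cite{ding} would give $\mathcal O(1/N)$ here, both for SSA and for RSA with $Q\to\infty$. Its proof subtracts one upper bound from another, which is not valid. That paper also considers the error weighted by the final ranks, but the bound fails for this version too. With $n=1$ and $\ell(\theta,z)=y$ for a uniform sign $y$, the weighted error equals $\alpha(1-\E|\frac1m\sum_iy_i|)$, which tends to $\alpha$ as $m\to\infty$.

\section{Conclusion}
Under the decaying step sizes of \cite{ding}, one random perturbation per step gives VFAL the generalization rate of smooth training, including the speedup in the number of clients. Both unsmoothed updates and rank-based aggregation can lose that speedup. Our results concern the generalization error and do not bound the optimization error. Sharp bounds for RSA with constant step sizes, and for SFAL, are left open.

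\appendix
\section{Useful Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Let $\theta_T^{(ij)}$ be the output after $z_{i,j}$ is replaced by an independent copy $z'_{i,j}$. Exchanging the two samples gives
\[
\gen=\frac1m\sum_i\frac1{n_i}\sum_j\E\big[\ell_\rho(\theta_T,z'_{i,j})-\ell_\rho(\theta_T^{(ij)},z'_{i,j})\big].
\]
Given the data, each expectation depends only on the two marginal laws of the outputs. Evaluate it under the assumed coupling and use that $\ell_\rho$ is $L$-Lipschitz.
\end{proof}

In the next two lemmas, fix $z$, omit it from the notation, and write $\Delta=\theta-\theta'$. The first combines approximate co-coercivity, as in \cite{xiao22}, with weak convexity.

\begin{Lemma}\label{lem:step}
If $\eta\le1/\beta$, then $\|\Delta-\eta(g(\theta)-g(\theta'))\|^2\le(1+\eta\mu)^2\|\Delta\|^2+2\eta^2\xi^2$.
\end{Lemma}
\begin{proof}
The convex function $f=\ell_\rho+\frac\mu2\|\cdot\|^2$ has subgradients $G(w)=g(w)+\mu w$. Two attacks on $z$ differ by at most $2\rho$, and $\|g\|\le L$. Hence $\|G(v)-G(w)\|\le\beta'\|v-w\|+\xi$ with $\beta'=\beta+\mu$. Integrating along a segment gives
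\[
f(v)\le f(w)+\langle G(w),v-w\rangle+\tfrac{\beta'}2\|v-w\|^2+\xi\|v-w\|.
\]
Let $D=G(\theta)-G(\theta')$ and $s=(\|D\|-\xi)_+$. The function $\phi=f-\langle G(\theta'),\cdot\rangle$ is minimized at $\theta'$. Moving a distance $s/\beta'$ from $\theta$ in the direction $-D$ shows that $\phi(\theta')\le\phi(\theta)-s^2/(2\beta')$. Adding the same inequality with $\theta,\theta'$ exchanged gives $\langle D,\Delta\rangle\ge s^2/\beta'$. Since $\eta\beta'\le1+\eta\mu$ and $\|D\|^2\le2s^2+2\xi^2$,
\[
\|(1+\eta\mu)\Delta-\eta D\|^2\le(1+\eta\mu)^2\|\Delta\|^2-2\eta^2s^2+\eta^2(2s^2+2\xi^2).
\]
The vector on the left equals $\Delta-\eta(g(\theta)-g(\theta'))$.
\end{proof}

\begin{Lemma}\label{lem:couple}
The RSA gradient estimates at $\theta$ and $\theta'$ can be coupled so that their difference $V$ satisfies:

\noindent (a) $\E\|V\|\le\Lambda\|\Delta\|$ and $\E\|V\|^2\le2L\Lambda\|\Delta\|$, for any measurable attack;

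\noindent (b) for the exact attack, $\E V=H\Delta$ for some symmetric $H$ with $-\bar\mu I\preceq H\preceq\Lambda I$.
\end{Lemma}
\begin{proof}
Let $\mathbb B,\mathbb B'$ be the balls of radius $\gamma$ around $\theta,\theta'$. Draw $Y$ uniformly from $\mathbb B$. Set $Y'=Y$ if $Y\in\mathbb B'$, and $Y'=\theta+\theta'-Y$ otherwise. The reflection preserves volume and maps $\mathbb B\setminus\mathbb B'$ onto $\mathbb B'\setminus\mathbb B$, so $Y'$ is uniform on $\mathbb B'$. Every line parallel to $\Delta$ meets $\mathbb B\setminus\mathbb B'$ in length at most $\|\Delta\|$. Therefore
\[
\Pr(Y\ne Y')\le\frac{v_{d-1}\gamma^{d-1}\|\Delta\|}{v_d\gamma^d}=\frac{\Lambda\|\Delta\|}{2L}.
\]
Take $Q$ independent such pairs and let $V=\frac1Q\sum_l(g(Y_l)-g(Y'_l))$. Then $\|V\|\le2L$ and $\E\|V\|\le2L\Pr(Y\ne Y')$, which gives (a).

For (b), $g=\nabla\ell_\rho$ almost everywhere, so $\E V=\nabla\ell_\gamma(\theta)-\nabla\ell_\gamma(\theta')$. By (a), $\nabla\ell_\gamma$ is $\Lambda$-Lipschitz. Also $\ell_\gamma+\frac\mu2\|\cdot\|^2$ is convex, since averaging translates preserves this property. Every mollification of $\ell_\gamma$ thus has Hessian between $-\bar\mu I$ and $\Lambda I$. Average that Hessian over the segment from $\theta'$ to $\theta$, and let $H$ be a limit point as the mollification radius tends to zero.
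\end{proof}

\section{Generalization Analyses of VFAL}
For the upper bounds, fix two neighboring datasets and give both runs the same sample indices. A \emph{hit} is a local step that draws the replaced sample. Only one client has hits. Its steps are hits independently, each with the same probability, which is at most $1/n_{\min}$. The runs coincide until the first hit. Write $\Delta_t=\theta_t-\theta_t'$.

\subsection{Surrogate Smoothness Approximation}
\begin{proof}[Proof of Theorem~\ref{thm:ssa}]
Let $\sigma'$ be the step of the first hit. Start from $A_1=\dots=A_m=B=0$. At step $r$, with $\eta=\eta_{(r)}$, update
\[
A_i\leftarrow(1+\eta\mu)A_i+2L\eta\,\mathbf 1\{\text{client $i$ has a hit}\},\qquad
B^2\leftarrow(1+\eta\mu)^2B^2+2\eta^2\xi^2\mathbf 1\{r>\sigma'\}.
\]
At aggregation, replace each $A_i$ by the mean of the $A_i$.

By induction, the two models of client $i$ are always within distance $A_i+B$. This is clear through step $\sigma'$. For later steps, use Lemma~\ref{lem:step} and the inequality $\sqrt{(u+v)^2+w^2}\le u+\sqrt{v^2+w^2}$ for $u\ge0$. At a hit, changing the sample moves the update by at most a further $2L\eta$. Aggregation preserves the claim by the triangle inequality. Hence
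\[
\|\Delta_T\|\le\frac{2L}m\sum_{r\text{ a hit}}\omega_r+\sqrt2\,\xi\Big(\sum_{\sigma'<r\le KT}\omega_r^2\Big)^{1/2}.
\]
Since $\sigma'$ stochastically dominates $\sigma$, Lemma~\ref{lem:gen} gives the first claim.

Now let $\eta_t\le a/(K(t+1))$ with $a\le1/\beta$. By \eqref{eq:gamma}, $\Gamma_T(\mu)\le\Gamma_T(\beta)\le eT/\beta$. For $r$ in round $t$,
\[
\omega_r\le\eta_t\exp\Big(\sum_{s=t+1}^T\frac1s\Big)\le\frac{eT}{\beta K(t+1)^2}.
\]
If $\sigma$ lies in round $t$, it follows that $\sum_{r>\sigma}\omega_r^2\le\frac{4e^2T^2}{3\beta^2K(t+1)^3}$. Each round contains $\sigma$ with probability at most $\min\{1,K/n_{\min}\}$, and $\sum_t(t+1)^{-3/2}<3$. This gives the second claim.

If $\mu=0$, then $\omega_r\le a/r$, so $\sum_{r>\sigma}\omega_r^2\le a^2/\sigma$. The last claim follows from $\tau\le a\log(eT)$ and
$\E\sigma^{-1/2}\le n_{\min}^{-1}\sum_{r\le n_{\min}}r^{-1/2}+n_{\min}^{-1/2}\le3n_{\min}^{-1/2}$.
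\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ssalow}]
\emph{The instance.} Let $T_0=\lceil n\lambda/K\rceil$, so that $KT_0\le2n\lambda$ and $2T_0\le T$. Write $\theta=(w,s)\in\R^J\times\R$ and take $\theta_0=0$. Every sample has input $x=(x^1,x^2)=0\in\R^{J+1}\times\R^J$ and a label $y$ uniform on $\{0,1\}^J$.

Call coordinate $j$ \emph{free} if $y_j=0$ in all $N$ training samples. Coordinates are free independently with probability $2^{-N}$. Choose $J$ so that at least $KT$ are free with probability at least $1-10^{-4}/(KT)$. For a small $0<\epsilon\le1/(2\sqrt J)$, fixed below, choose
\[
s_0=2K\sum_{t<T_0}\eta_t,\qquad h=2\epsilon\tau,\qquad \epsilon\eta_{T-1}/m>c_1>\dots>c_J>0.
\]
Let $\Pi_1$ be the Euclidean projection onto the convex hull of $0$ and the points $(-e_j,1)$, $j\in[J]$. Let $\Pi_2$ be the projection onto the nonnegative part of the unit ball of $\R^J$. With $\odot$ the entrywise product, define
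\[
\ell(\theta,z)=-\epsilon\langle y,w\rangle-2s+\langle\Pi_1x^1,(w-c,s-s_0)\rangle+\langle y\odot\Pi_2x^2,w-h\mathbf 1\rangle .
\]
This is affine in $\theta$, with gradient norm at most $\frac12+2+\sqrt2+1<5$. Projections are non-expansive, so $L_z=3$ is valid. The attack ball of radius $2$ contains the product of the two convex sets. At $x=0$ we therefore have
\begin{equation}\label{eq:hard}
\ell_\rho(\theta,z)=-\epsilon\langle y,w\rangle-2s+\Big(\max_j(c_j-w_j)+s-s_0\Big)_++\|y\odot(w-h\mathbf 1)_+\|.
\end{equation}

\emph{The trajectory.} Let $E$ be the event that at least $KT$ coordinates are free and every training sample is drawn in the first $T_0$ rounds. Then
\[
\Pr(E^c)\le10^{-4}/(KT)+Ne^{-KT_0/n}\le2\cdot10^{-4}/(KT).
\]
Assume $E$. In the first $T_0$ rounds, every query point has $s\le s_0-2\eta_{T-1}$ and $0\le w_j\le\epsilon\tau<h$. The last two terms of \eqref{eq:hard} vanish near such points, so $g=(-\epsilon y,-2)$. After these rounds, $s=s_0$, the free coordinates are zero, and all other coordinates of $w$ exceed $c_1$.

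At each later step the following holds by induction. All clients agree on $s\ge s_0$ and on the free coordinates. Each free coordinate is zero or exceeds $c_1$, and the other coordinates lie in $(c_1,\epsilon\tau]$. Indeed, in such a state the third term of \eqref{eq:hard} is positive, and its unique maximizer is the first free $j$ with $w_j=0$. The fourth term vanishes nearby, since training labels are zero on free coordinates. Thus $g=(-\epsilon y-e_j,-1)$, and every client sets this same $w_j$ to $\eta_t$. This step and aggregation both preserve the stated properties.

The free part of the output therefore has squared norm
\[
K\sum_{T_0\le t<T}\eta_t^2\ge\frac{a^2}{4KT_0}\ge W^2,\qquad W:=\frac a{\sqrt{8n\lambda}}\ge\frac a{\sqrt{2KT}}.
\]

\emph{The error.} The two middle terms of \eqref{eq:hard} cancel in $R-R_\cS$. On $E$, the last term is zero on $\cS$. By Jensen's inequality its population mean is at least $\frac12\|(w-h\mathbf 1)_+\|\ge\frac12(W-h\sqrt{KT})$. The first term contributes at most $\epsilon\sqrt J\|w\|\le5\epsilon\sqrt J\tau$ in absolute value. Fix $\epsilon$ so small that $R(\theta_T)-R_\cS(\theta_T)\ge0.49W$ on $E$.

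Since $\ell_\rho(0,z)=0$ and $\|\theta_T\|\le5\tau$, we always have $|R(\theta_T)-R_\cS(\theta_T)|\le50\tau\le100a\sqrt T$. So $E^c$ contributes at most $0.02a/\sqrt{KT}\le0.03W$ in absolute value. Altogether $\gen\ge W/3\ge a/(9\sqrt{n\lambda})$.
\end{proof}

\subsection{Randomized Smoothness Approximation}
Couple every local step by Lemma~\ref{lem:couple}, using fresh randomness for each client and step. Each run then has the law of RSA. Within round $t$, the difference $\Delta_{i,k}$ between the two models of client $i$ obeys
\begin{equation}\label{eq:local}
\Delta_{i,0}=\Delta_t,\qquad\Delta_{i,k+1}=\Delta_{i,k}-\eta_tV_{i,k}-\eta_tU_{i,k}.
\end{equation}
Here $V_{i,k}$ is the difference in Lemma~\ref{lem:couple}, with both estimates evaluated on the sample of the first run. The term $U_{i,k}$ accounts for the change of sample. It has norm at most $2L$ at a hit and is zero otherwise. Let $I_t$ indicate that a hit occurs in rounds $0,\dots,t$. Then
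\begin{equation}\label{eq:hit}
\E I_t\le K(t+1)/n_{\min}.
\end{equation}

\begin{Lemma}\label{lem:round}
Condition on all sample indices and on both runs up to the start of round $t$. Put $\eta=\eta_t$, $a=K\eta$, $b=\Lambda a$ and $\delta=\|\Delta_t\|$. Let $\chi$ be $2L\eta/m$ times the number of hits in round $t$. Then
\[
\E\|\Delta_{t+1}\|\le(1+\bar\mu a)e^{2b^2}\delta+\Big(\frac32+be^b\Big)\chi+\nu I_t,\qquad\nu=\frac{2L\eta be^b}m.
\]
\end{Lemma}
\begin{proof}
If $I_t=0$, then $\Delta_{t+1}=0$. Assume $I_t=1$, and let $d_k=\frac1m\sum_i\E\|\Delta_{i,k}-\Delta_t\|$. By \eqref{eq:local} and Lemma~\ref{lem:couple}(a), $d_{k+1}\le d_k+\eta\Lambda(\delta+d_k)+\chi_k$, where $\chi_k\ge0$ and $\sum_k\chi_k=\chi$. Hence
\begin{equation}\label{eq:drift}
\delta+d_k\le e^b(\delta+\chi)\qquad(0\le k\le K).
\end{equation}
Let $F_{i,k}$ be the conditional mean of $V_{i,k}$ given everything before that step. Set
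\[
B=\frac\eta m\sum_{i,k}F_{i,k},\qquad M=\frac\eta m\sum_{i,k}(V_{i,k}-F_{i,k}).
\]
These two vectors may be correlated, so we assign half of $\Delta_t$ to each:
\begin{equation}\label{eq:split}
\|\Delta_{t+1}\|\le\|\tfrac12\Delta_t-B\|+\|\tfrac12\Delta_t-M\|+\chi.
\end{equation}

For the first term, write $\frac12\Delta_t-B=\frac1{2mK}\sum_{i,k}(\Delta_t-2aF_{i,k})$. By Lemma~\ref{lem:couple}(b), $F_{i,k}=H_{i,k}\Delta_{i,k}$, where $\|H_{i,k}\|\le\Lambda$ and
\[
\|I-2aH_{i,k}\|\le\max\{1+2a\bar\mu,\,2b-1\}\le1+2a\bar\mu+b^2/2.
\]
Thus $\|\Delta_t-2aF_{i,k}\|\le(1+2a\bar\mu+b^2/2)\delta+2b\|\Delta_{i,k}-\Delta_t\|$. With \eqref{eq:drift}, this gives
\begin{equation}\label{eq:B}
\E\|\tfrac12\Delta_t-B\|\le\Big(\frac12+a\bar\mu+\frac{b^2}4+b(e^b-1)\Big)\delta+be^b\chi.
\end{equation}

The summands of $M$ are martingale differences, so $\E M=0$. By Lemma~\ref{lem:couple}(a) and \eqref{eq:drift},
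\[
\E\|M\|^2\le\frac{\eta^2}{m^2}\sum_{i,k}2L\Lambda\,\E\|\Delta_{i,k}\|\le\nu(\delta+\chi).
\]
Consequently
\begin{equation}\label{eq:M}
\E\|\tfrac12\Delta_t-M\|\le\sqrt{\delta^2/4+\nu(\delta+\chi)}\le\frac{\delta+\chi}2+\nu.
\end{equation}
Insert \eqref{eq:B} and \eqref{eq:M} into \eqref{eq:split}. It remains to check that $1+b^2/4+b(e^b-1)\le e^{2b^2}$. For $b\le1$, the left side is at most $1+(\frac14+e-1)b^2\le1+2b^2$. For $b\ge1$, it is at most $2be^b\le e^{2b}\le e^{2b^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rsa}]
\emph{First constant.} Write $a_t=K\eta_t$ and $b_t=\Lambda a_t\le\kappa/(t+1)$. Average Lemma~\ref{lem:round} over the indices and the past. We have $\E\chi\le2La_t/N$, and \eqref{eq:hit} gives
\[
\nu\,\E I_t\le\frac{2La_t}{N}(t+1)b_te^{b_t}\le\frac{2La_t}N\kappa e^\kappa.
\]
Therefore
\[
\E\|\Delta_{t+1}\|\le(1+\bar\mu a_t)e^{2b_t^2}\,\E\|\Delta_t\|+(3+4\kappa e^\kappa)\frac{La_t}N.
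\]
Now $\Delta_0=0$ and $2\sum_tb_t^2\le\pi^2\kappa^2/3\le4\kappa^2$. Also $\sum_ta_t\prod_{s>t}(1+\bar\mu a_s)\le\Gamma_T(\bar\mu)$, because $1+\bar\mu a_s\le(1+\bar\mu\eta_s)^K$. Unrolling gives
\[
\E\|\Delta_T\|\le(3+4\kappa e^\kappa)e^{4\kappa^2}L\,\Gamma_T(\bar\mu)/N.
\]

\emph{Second constant.} For one local step from a difference $\Delta$, Lemma~\ref{lem:couple} gives
\[
\E\|\Delta-\eta V\|^2\le(1+2\eta\bar\mu)\|\Delta\|^2+2\eta^2L\Lambda\|\Delta\|\le\big((1+\eta\bar\mu)\|\Delta\|+\eta^2L\Lambda\big)^2.
\]
Let $\bar\delta_r$ be the expected local distance after step $r$, averaged over clients. Aggregation does not increase this average, and all differences in round $t$ vanish if $I_t=0$. For $r$ in round $t$, \eqref{eq:local} and \eqref{eq:hit} yield
\[
\bar\delta_r\le(1+\eta_t\bar\mu)\bar\delta_{r-1}+\eta_t^2L\Lambda\,\E I_t+\frac{2L\eta_t}N\le(1+\eta_t\bar\mu)\bar\delta_{r-1}+(2+m\kappa)\frac{L\eta_t}N.
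\]
Hence $\E\|\Delta_T\|\le(2+m\kappa)L\Gamma_T(\bar\mu)/N$. Lemma~\ref{lem:gen} now proves \eqref{eq:main}.

For $\kappa=1/4$, the first constant is $(3+e^{1/4})e^{1/4}<6$, and $\tau\le\log(eT)/(4\Lambda)$. Then \eqref{eq:cor} follows from \eqref{eq:gamma} and $\Lambda\ge\sqrt{2d/\pi}\,L/\gamma$.

\emph{Arbitrary attacks.} Lemma~\ref{lem:couple}(a) alone gives $\bar\delta_r\le(1+\eta_t\Lambda)\bar\delta_{r-1}+2L\eta_t/N$. So $\E\|\Delta_T\|\le2L\Gamma_T(\Lambda)/N$, and $\Gamma_T(\Lambda)\le(eT)^\kappa/\Lambda$ by \eqref{eq:gamma}. Apply Lemma~\ref{lem:gen} once more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $w$ be the first coordinate of $\theta$, take $\theta_0=0$, and let all labels be uniform signs with empirical mean $\bar y$. The losses below ignore $x$, so $\ell_\rho=\ell$.

For part 1, take $\ell=-Lyw$. Then $\E[w_T\mid\cS]=L\tau\bar y$, so $\gen=L\,\E[\bar yw_T]=L^2\tau/N$.

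For part 2, take $\ell=-\frac L2yw-\psi(w)$, where $\psi'(w)$ is $\mu w$ clipped to $[-L/2,L/2]$. Consider two runs with $y_{1,1}=+1$ and $y_{1,1}=-1$ that share all other labels, all indices and all vectors $u_l$. By symmetry among the samples,
\[
\gen=\tfrac L2\E[y_{1,1}w_T]=\tfrac L4\E[w_T^+-w_T^-].
\]
Each update is nondecreasing in $w$ and in $y$, so $w_T^+\ge w_T^-$.

Compare these with the linear runs, in which $\psi'(w)$ is replaced by $\mu w$. They satisfy $w_{t+1}=(1+\mu\eta_t)^Kw_t+\frac1m\sum_i\zeta_{i,t}$. The $\zeta_{i,t}$ are bounded uniformly in $m$, independent across $i$, and centered for $i\neq1$. With probability tending to one as $m\to\infty$, all global iterates of both linear runs therefore satisfy $|w_t|\le L/(4\mu)$.

Starting from such an iterate, every query point of the true run in that round satisfies
\[
|w|\le L/(4\mu)+K\eta_tL+\gamma\le L/(4\mu)+2\gamma\le L/(2\mu),
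\]
so no clipping occurs. On this event the true and linear runs agree, and
\[
m(w_T^+-w_T^-)=L\sum_{r\text{ a hit}}\omega_r(\mu).
\]
The right side is bounded uniformly in $m$ and has mean $L\Gamma_T(\mu)/n$. Off the event, the left side is nonnegative. The claim follows.
\end{proof}

\section{Generalization Analysis of SFAL}
\begin{proof}[Proof of Theorem~\ref{thm:sfal}]
Take $d=1$, $\theta_0=0$ and $\ell=-y\varphi(\theta)$. Here $\varphi$ is smooth, is bounded together with its first two derivatives, and satisfies $\varphi(\theta)=\theta$ on $[-7,7]$. Client $i$ has labels $y=2s_i+\zeta$, where $s_i=(-1)^i$ and $\zeta$ is a uniform sign. All iterates and query points lie in $[-7,7]$, so SSA and RSA coincide. Let $\bar\zeta$ be the mean of all $N$ signs. Then $\gen=\E[\theta_2\bar\zeta]$. For VFAL, $\E[\theta_2\mid\cS]=(\eta_0+\eta_1)\bar\zeta$, which gives the first claim.

For SFAL, let $\zeta_i$ and $\zeta_i'$ be the signs drawn by client $i$ in rounds $0$ and $1$. In round $0$ all risks tie. The weights $\pi_i$ are thus deterministic, and $\sum_i\pi_is_i=0$ because $4\mid m$. Hence $\theta_1=\eta_0Z$ with $Z=\sum_i\pi_i\zeta_i$.

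In round $1$, $R_{\cS_i}(\theta_1)$ has sign $-s_i\sgn Z$. The new weights are $\pi_i'=(1+\alpha s_i\sgn Z)/m$ if $Z\ne0$, and $\pi'_i=\pi_i$ otherwise. With $\sgn0=0$,
\[
\theta_2=\eta_0Z+2\alpha\eta_1\sgn Z+\eta_1\sum_i\pi_i'\zeta_i'.
\]
We bound the correlation of each term with $\bar\zeta$. Since $\E[\bar\zeta\mid\zeta_1,\dots,\zeta_m]=\frac1N\sum_i\zeta_i$, we have $\E[Z\bar\zeta]=1/N>0$.

Next, $\E[\zeta_i\sgn Z]\ge0$ by monotonicity, and $m\pi_i\le2$. H\"older's inequality and $\E Z^4\le3(\E Z^2)^2$ give $\E|Z|\ge(\E Z^2/3)^{1/2}\ge(3m)^{-1/2}$. Therefore
\[
\E[\bar\zeta\sgn Z]=\frac1N\sum_i\E[\zeta_i\sgn Z]\ge\frac m{2N}\E|Z|\ge\frac{\sqrt{m/3}}{2N}.
\]

Finally, averaging over the indices of round $1$ replaces $\zeta_i'$ by the mean $\bar\zeta_i$ of the signs of client $i$. The vector $\pi'$ takes at most three fixed values $v$, and each has $\E(\sum_iv_i\bar\zeta_i)^2=(1+\alpha^2)/N\le2/N$. Applying Cauchy--Schwarz to each value gives $|\E[\bar\zeta\sum_i\pi_i'\zeta_i']|\le3\sqrt2/N<5/N$. Adding the three contributions proves the theorem.
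\end{proof}

\end{document}
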